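\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\go}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title{On open-loop emulation of feedback in mechanical systems subject to a unilateral constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction analysis of systems with impacts asks when a shared input draws trajectories together.
We study this question for a possibly nonlinear body joined by a linear (visco)elastic link to a forced mass, which strikes a stop with coefficient of restitution less than one.
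Suppose the body is observable from the force it exerts on the mass.
We prove that a single open-loop input then moves the body as any given smooth, nonnegative feedback law for the position of the mass would.
This holds to any accuracy, on any finite horizon, and simultaneously for a compact set of initial states off the stop.
For analytic systems, observability is also necessary.
Under an additional rank condition, a periodic orbit that such feedback makes exponentially stable can be approximated and stabilized by periodic forcing alone.
As an application, consider a linear spring-damper network with one constraint, positive-definite stiffness, and an actuator that can deflect the contact point statically.
Whatever the damping, it fails to be non-expansive for some periodic input.
If its body is controllable and observable, its period map can approximate any smooth scalar recursion whose order is the dimension of the body state.
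The inputs we construct are fast and strong, and we give no bound on their size.
\end{abstract}

\section{Introduction}

A contractive system forgets its initial state: trajectories driven by the same input approach one another, and a periodic input entrains them to one periodic orbit~\cite{LS,Sontag}.
Burden, Libby, and Coogan~\cite{BLC} gave infinitesimal conditions for contraction in hybrid systems, namely a bound on a matrix measure during flow and a bound on the norm of the \emph{saltation matrix} at each reset.
Their most extensive application concerns spring-damper networks whose masses strike rigid stops, where the prospect is stable motion through intermittent contact with no sensor in the loop.
They conclude that certain viscoelastic networks are non-expansive, and they report entrainment in simulation.
This raises the question of what an open-loop input can do to the trajectories of such a system.
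When can it draw them together, and when can it drive them apart?

Earlier work exhibits both effects.
A juggled ball can be stabilized without sensing by choosing the acceleration of the paddle at impact~\cite{SA,RLS,RD}, and open-loop stable gaits have been found by numerically shaping monodromy or saltation matrices~\cite{Mombaur,Zhu}.
These results concern particular mechanisms or neighborhoods of particular orbits.
Global conclusions are known for monotone measure differential inclusions~\cite{LvdW} and for the quasistatic orientation of parts~\cite{Goldberg}.
In the other direction, forced impact oscillators can have subharmonic and chaotic motions~\cite{SH,Nordmark}; see~\cite{multi} for a recent bifurcation analysis with several degrees of freedom.

The present paper shows that, for one class of mechanical systems, open-loop forcing is as capable as feedback.
The class consists of a \emph{body}, of any dimension and possibly nonlinear or unstable, joined by a linear link to a \emph{foot} that strikes a stop.
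The input is a force on the foot, and impacts are not perfectly elastic.
If the body is observable from the force it exerts on the foot, then every smooth nonnegative feedback law for the height of the foot can be emulated by one input that serves a whole compact set of initial states.
To our knowledge, no such equivalence has been established for a system with impacts.

The proof starts from the quantity used in sensorless juggling: one entry of the saltation matrix is set by the applied force.
A fast impact can therefore convert the height of the foot into an arbitrary decreasing function of that height, stored as velocity.
A short flight adds the force from the body to the stored number.
We show that the functions of the body state that can be added in this way form an algebra that is closed under Lie differentiation.
The foot can thus evaluate a feedback law while the body barely moves, and then hop with the velocity it has computed.
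We borrow the viewpoint of steering a map rather than a point from ensemble control~\cite{AS}, and the idea of computing with a single register from the theory of narrow neural networks~\cite{HS}.

The emulation result is Theorem~\ref{thm:main} in Section~\ref{sec:main}.
Under the observability rank condition it also controls derivatives, which yields exponential entrainment by open-loop forcing (Corollary~\ref{cor:main}).
Section~\ref{sec:appl} applies the results to an inverted pendulum and to linear networks with one constraint (Theorem~\ref{thm:linear}).
In particular, the non-expansiveness asserted in~\cite[Sec.~V-B]{BLC} cannot hold for all inputs.
Section~\ref{sec:necessity} proves that observability is necessary in the analytic case (Theorem~\ref{thm:necessity}), and Section~\ref{sec:disc} discusses limitations.

\section{Notation}

\emph{Smooth} means $C^\infty$.
Superscripts $-$ and $+$ on a state denote its values just before and after an impact.
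The Lie derivative of a function $\varphi$ along a vector field $f$ is $L_f\varphi=D\varphi\cdot f$.
For a map $\xi$ that is smooth near a compact set $\C$, and an integer $k\ge0$, we write
\[
\|\xi\|_k=\max_{0\le j\le k}\ \max_{x\in\C}|D^j\xi(x)| .
\]
The set $\C$ will be clear from context.

\section{Preliminaries}
\label{sec:prelim}

We consider the hybrid system
\begin{subequations}\label{eq:sys}
\begin{align}
&\dot z=f(z)+g(z)\,y,\qquad \dot y=v,\qquad \dot v=h(z)-\alpha y-\beta v+u(t), && y>0,\label{eq:flow}\\
&z^+=z^-,\qquad v^+=-\rho\,v^-, && y=0,\ v^-<0,\label{eq:reset}
\end{align}
\end{subequations}
where $z\in\R^m$ is the state of the body, $y\ge0$ is the height of the foot above the stop, $v$ is the velocity of the foot, and $u$ is the input.
The set of \emph{airborne} states is $\X=\R^m\times(0,\infty)\times\R$.

\subsubsection{System components and observability}

\begin{assum}[system components]\label{as:sys}
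The maps $f,g:\R^m\to\R^m$ and $h:\R^m\to\R$ are smooth, $\alpha$ and $\beta$ are real constants, and $0\le\rho<1$.
\end{assum}

\begin{rem}[scope of the model]
Equation~\eqref{eq:flow} describes a Lagrangian body attached to a point mass by linear springs and series spring-dampers, with the damper lengths included in $z$.
Section~\ref{sec:linear} shows that linear networks with one constraint, forced along the constraint normal, also have this form.
The plastic impacts of~\cite{BLC} correspond to $\rho=0$.
\end{rem}

Regard the body as a control system with input $y$ and output $h(z)$.
Its \emph{observation space} $\Obs$ is the smallest linear space of functions that contains $h$ and is closed under $L_f$ and $L_g$~\cite{HK}.
We write $z\sim z'$ if $\varphi(z)=\varphi(z')$ for all $\varphi\in\Obs$.

\begin{assum}[observability]\label{as:obs}
\ \\
\ref{as:obs}.1 (states are distinguishable) $z\sim z'$ only if $z=z'$;\\
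\ref{as:obs}.2 (rank condition) the covectors $D\varphi(z)$, $\varphi\in\Obs$, span $(\R^m)^*$ at every $z$.
\end{assum}

\begin{rem}[density]\label{rem:dense}
We use two classical facts about the algebra generated by $\Obs$ and the constants.
By the Stone--Weierstrass theorem, it approximates uniformly on compact sets every continuous function that is constant on the classes of $\sim$.
By Nachbin's theorem~\cite{Nachbin}, under Assumption~\ref{as:obs} it approximates every smooth function uniformly on compact sets together with all derivatives up to any given order.
\end{rem}

\subsubsection{Trajectories and flow}

Let $u$ be smooth on $[0,\tau]$.
A trajectory of~\eqref{eq:sys} on $[0,\tau]$ is \emph{regular} if $y$ vanishes at only finitely many times, all in $(0,\tau)$, and at each of them
\begin{equation}\label{eq:regular}
v^-<0\qquad\text{and}\qquad h(z)+u(t)>0 .
\end{equation}
We then say that $u$ is regular at the initial state $x$, and denote the final state by $P_u(x)$.

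\begin{rem}[uniqueness]
Smooth forcing does not guarantee unique motion in general~\cite{Ballard}.
Under~\eqref{eq:regular}, however, the foot must leave at once, because the stop can only push.
A regular trajectory is therefore the only motion from its initial state.
Every trajectory we construct for~\eqref{eq:sys} is regular, so sticking, grazing, and Zeno behavior play no role.
\end{rem}

\begin{prop}[regular trajectories]\label{prop:regular}
Under Assumption~\ref{as:sys}, the states at which $u$ is regular form an open subset of $\X$.
On this set $P_u$ is smooth, and $(z(t),y(t))$ is locally Lipschitz in the initial state, uniformly in $t$.
The saltation matrix at an impact is
\begin{equation}\label{eq:salt}
\Xi=\begin{bmatrix} I&0&0\\ 0&-\rho&0\\ 0&(1+\rho)\dfrac{h(z)+u(t)}{v^-}&-\rho\end{bmatrix}.
\end{equation}
\end{prop}

\begin{proof}
Since $v^-<0$, each impact time depends smoothly on the preceding state.
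After the impact either $v>0$, or else $\rho=0$ and $\dot v>0$.
In both cases all nearby trajectories separate from the stop and stay airborne for a common positive time.
Locally, then, $P_u$ is a fixed composition of smooth flows and resets, and $(z,y)$ is a continuous, piecewise-smooth function of time and initial state.
Substituting~\eqref{eq:sys} into the formula in~\cite[Prop.~2]{BLC} gives~\eqref{eq:salt}.
\end{proof}

We also need an expansion for a short \emph{flight}, that is, an airborne motion with $u=0$.
Start from $(z,\eta,q/\tau)$ and use the time $s=t/\tau\in[0,1]$.
Then~\eqref{eq:flow} reads
\[
z'=\tau(f+gy),\qquad y''=\tau^2(h-\alpha y)-\tau\beta y',\qquad y(0)=\eta,\quad y'(0)=q,
\]
which is smooth in $\tau$ at $\tau=0$.
Expanding in $\tau$, and returning to the original time, we obtain
\begin{subequations}\label{eq:flight}
\begin{align}
z(\tau)&=z+\tau\big[f(z)+g(z)(\eta+q/2)\big]+O(\tau^2),\label{eq:flightz}\\
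y(s\tau)&=\eta+q\Big(s-\frac{\beta\tau s^2}{2}\Big)+\tau^2\Big[(h(z)-\alpha\eta)\frac{s^2}{2}+(\beta^2-\alpha)q\frac{s^3}{6}\Big]+O(\tau^3).\label{eq:flighty}
\end{align}
\end{subequations}
Here $O(\tau^j)$ stands for $\tau^j$ times a function that is smooth in all variables, for small $\tau$ and bounded $(z,\eta,q)$.
The expansions can therefore be differentiated with respect to the initial data.

\subsubsection{Ensembles and maneuvers}

Fix a compact set $\C\subset\X$ and an integer $k\ge0$.
An \emph{ensemble} is a smooth map $\xi=(Z,Y,V)$ from a neighborhood of $\C$ into $\X$; it records the current state as a function of the initial state.
A \emph{maneuver} is a smooth input on an interval $[0,\tau]$ that vanishes near both endpoints.
Its \emph{cost} along a trajectory is $\int_0^\tau(1+y)\,dt$.
Small cost means that little time passes and that the body hardly moves.

We write $\xi\go_J\xi'$ if, for every $\eps>0$, some maneuver $u$ is regular on $\xi(\C)$, has cost less than $J+\eps$ there, and satisfies $\|P_u\circ\xi-\xi'\|_k<\eps$.
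When $J=0$ we write $\xi\go\xi'$ and call the step \emph{instantaneous}.
Two rules will be used throughout:
\begin{enumerate}
\item[(R1)] if $\xi\go_J\xi'$ and $\xi'\go_{J'}\xi''$, then $\xi\go_{J+J'}\xi''$;
\item[(R2)] if $\xi\go_{J_n}\xi_n$, $J_n\to0$, and $\|\xi_n-\xi'\|_k\to0$, then $\xi\go\xi'$.
\end{enumerate}
Rule (R2) is immediate.
For (R1), choose the \emph{second} maneuver first.
By Proposition~\ref{prop:regular}, its end-point map is smooth and its cost is continuous near $\xi'(\C)$.
Then choose the first maneuver accurately enough that the chain rule gives the required bound for the concatenation.

The next Proposition is the only place where impacts are constructed.

\begin{prop}[impacts convert height into velocity]\label{prop:impact}
Under Assumption~\ref{as:sys}, let $\eta>0$ and let $\psi:\R\to\R$ be smooth with $\psi'\le0$.
Then every ensemble satisfies $(Z,Y,V)\go(Z,\eta,\psi\circ Y)$.
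\end{prop}

\begin{proof}
In this proof we replace $v$ by $p=v+\beta y$, so that
\[
\dot y=p-\beta y,\qquad \dot p=h(z)-\alpha y+u,\qquad p^+=-\rho p^- .
\]
Let $Q=V+\beta Y$, and let $\underline y>0$ and $\overline y$ be the least and greatest values of $Y$ on $\C$.
We claim that, for every $H>\rho\overline y$ and every smooth $\chi:\R\to\R$ with $\chi'<0$,
\begin{equation}\label{eq:bounce}
(Z,Y,Q)\go(Z,\ H-\rho Y,\ \chi\circ Y-\rho Q).
\end{equation}

Put $s_0=\underline y/2$ and $s_i=\overline y+i$ for $i=1,2,3$.
Choose smooth functions $r,w$ on $[0,s_3]$ such that:
\begin{enumerate}
\item[(i)] $r=0$ near $0$, $r>-\underline y$ on $[0,s_0]$, $r(s)=-s$ on $[s_0,s_1]$, and $r''\ge0$ on $[s_1,s_2]$;
\item[(ii)] $r(s)+(1+\rho)s$ exceeds $\rho\overline y$ on $[s_2,s_3]$ and equals $H$ near $s_3$;
\item[(iii)] $w=0$ near $0$ and near $s_3$, and $(1+\rho)w=-\chi$ on $[s_0,s_2]$.
\end{enumerate}
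Conditions (i) and (ii) are compatible as soon as $r''$ is not identically zero on $[s_1,s_2]$.
For small $\delta>0$, apply the maneuver
\[
u(t)=\delta^{-2}r''(t/\delta)+\delta^{-1}w'(t/\delta),\qquad 0\le t\le\delta s_3 .
\]
Set $s=t/\delta$, let $j=0$ before the first impact and $j=1$ after it, and define $\pi$ by
\[
p=\delta^{-1}\big(r'(s)+j(1+\rho)\big)+w(s)+\pi .
\]
Then $\pi=p$ at $s=0$ with $j=0$, and at $s=s_3$ with $j=1$.
The flow becomes
\begin{equation}\label{eq:fast}
z'=\delta(f+gy),\qquad y'=r'+j(1+\rho)+\delta(w+\pi-\beta y),\qquad \pi'=\delta(h-\alpha y),
\end{equation}
and an impact at a time $s\in(s_0,s_1)$, where $r'=-1$, becomes
\begin{equation}\label{eq:fastreset}
\pi^+=\chi(s)-\rho\pi^- .
\end{equation}

Equations~\eqref{eq:fast} and~\eqref{eq:fastreset} are smooth at $\delta=0$.
For $\delta=0$, the height from $(z_0,y_0,p_0)$ is $y_0+r(s)$ until it vanishes, with slope $-1$, at $s=y_0\in(s_0,s_1)$.
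Afterward the height is $r(s)+(1+\rho)s-\rho y_0$, and the final state is $(z_0,H-\rho y_0,\chi(y_0)-\rho p_0)$.
By the implicit function theorem, the final state of the solution with this one reset is smooth in $(\delta,z_0,y_0,p_0)$ near $\delta=0$.
It therefore converges with all derivatives as $\delta\to0$.

We must check that this solution is a regular trajectory for small $\delta>0$.
On $[s_0,s_2]$ we have $r''\ge0$ and $w'>0$, so $u$ exceeds a positive multiple of $1/\delta$, while $z$ and $y$ stay bounded.
Thus~\eqref{eq:regular} holds at the impact, and $\dot p>0$ from then until $s_2$.
Since $p^+\ge0$ and $\frac{d}{dt}(e^{\beta t}y)=e^{\beta t}p$, the foot is airborne on that interval.
On $[s_2,s_3]$ the limiting height is positive by (ii).
The cost is $O(\delta)$, so~\eqref{eq:bounce} holds.
By (R2) it also holds when $\chi'\le0$.

If $\rho=0$, take $H=\eta$ and $\chi=\psi+\beta\eta$.
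If $\rho>0$, apply~\eqref{eq:bounce} once with $\chi=\rho^{-2N}(\psi+\beta\eta)$ and then $2N$ times with $\chi=0$.
Each time, choose $H$ so that the least resulting height on $\C$ is $\eta$.
The outcome is
\[
\big(Z,\ \eta+\rho^{2N+1}(\overline y-Y),\ \psi\circ Y+\beta\eta-\rho^{2N+1}Q\big).
\]
Let $N\to\infty$, use (R2), and return to the variable $v=p-\beta y$.
\end{proof}

\begin{prop}[operations on velocity]\label{prop:gate}
Under Assumption~\ref{as:sys}, let $\eta,\eta'>0$ and let $\psi$ be smooth and monotone on an open interval containing $V(\C)$.
Then $(Z,\eta,V)\go(Z,\eta',\psi\circ V)$.
Consequently, Proposition~\ref{prop:impact} also holds when $\psi'\ge0$.
\end{prop}

\begin{proof}
After modifying $\psi$ away from $V(\C)$, we may assume it is smooth and monotone on $\R$.
Suppose $\psi'\le0$.
A flight of duration $\tau$ has cost $O(\tau)$.
By~\eqref{eq:flight} with $q=\tau V$, it ends in an ensemble with $Z_\tau\to Z$ and $(Y_\tau-\eta)/\tau\to V$ as $\tau\to0$.
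Apply Proposition~\ref{prop:impact} with the function $y\mapsto\psi((y-\eta)/\tau)$, and then (R2).
For a nondecreasing $\psi$, in either Proposition, use $-\psi$ and follow it by $v\mapsto-v$.
\end{proof}

Let $\A$ be the set of smooth $\varphi:\R^m\to\R$ such that
\[
(Z,1,V)\go(Z,1,V+\varphi\circ Z)\qquad\text{for all }Z,V.
\]
By Proposition~\ref{prop:gate}, the height $1$ can be replaced by any positive constant.

\begin{prop}[functions the foot can compute]\label{prop:algebra}
Under Assumption~\ref{as:sys}, $\A$ is an algebra containing $\Obs$ and the constants.
It contains every smooth function that is a limit of its elements in $C^k$ on compact sets.
\end{prop}

\begin{proof}
We abbreviate $\varphi\circ Z$ to $\varphi$, and record only the velocity when the other components do not change.

\emph{Linear operations and limits.}
Sums are covered by (R1), limits by (R2), and constants by Proposition~\ref{prop:gate}.
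For $\varphi\in\A$ and $\lambda\ne0$, we have $V\go V/\lambda\go V/\lambda+\varphi\go V+\lambda\varphi$.

\emph{Products.}
Let $\varphi\in\A$.
By adding a constant now and removing it later, we may assume $V>0$.
Then
\[
V\go\log V\go\log V-\varphi\go\log(1+Ve^{-\varphi})\go\log(V+e^{\varphi})\go V+e^{\varphi}.
\]
The second and fourth steps add $-\varphi$ and $\varphi$.
The others apply the increasing functions $\log v$, $\log(1+e^v)$, and $e^v$.
Hence $e^{\lambda\varphi}\in\A$ for all $\lambda$, and
\[
\varphi^2=\lim_{\lambda\to0}2\lambda^{-2}(e^{\lambda\varphi}-1-\lambda\varphi)\in\A .
\]
Polarization gives all products.

\emph{The output.}
Rescale the velocity to $\tau V/2$ and fly for time $\tau$ from height $1$.
By~\eqref{eq:flighty} with $q=\tau^2V/2$,
\[
2(Y_\tau-1)/\tau^2+\alpha=V+h+O(\tau).
\]
The left side is a monotone function of the height, so Propositions~\ref{prop:impact} and~\ref{prop:gate} store it as velocity.
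Since $Z_\tau\to Z$ and the cost is $O(\tau)$, (R2) gives $h\in\A$.

\emph{Lie derivatives.}
Let $\varphi\in\A$ and $\eta>0$, and choose $\sigma>0$ with $\sigma|\varphi\circ Z|<\eta/2$ on $\C$.
Move instantaneously to height $\eta$ and velocity $q/\tau$, where $q=\sigma(\tau V-\varphi)$, and fly for time $\tau$.
For small $\tau$ the foot stays airborne and the cost is $O(\tau)$.
With $\sigma$ fixed,~\eqref{eq:flight} gives
\begin{align*}
\frac{Y_\tau-\eta}{\sigma\tau}&=V-\frac{\varphi}{\tau}+\frac{\beta\varphi}{2}+O(\tau),\\
\frac{\varphi\circ Z_\tau}{\tau}&=\frac{\varphi}{\tau}+L_f\varphi+\Big(\eta-\frac{\sigma\varphi}{2}\Big)L_g\varphi+O(\tau).
\end{align*}
Store the first quantity as velocity, and then add the second, which is possible because $\varphi/\tau\in\A$.
The terms of order $1/\tau$ cancel.
Let $\tau\to0$ and then $\sigma\to0$, using (R2) each time, and subtract $\beta\varphi/2$.
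This shows that $L_f\varphi+\eta L_g\varphi\in\A$.
Taking two values of $\eta$ gives $L_f\varphi,L_g\varphi\in\A$, and therefore $\Obs\subset\A$.
\end{proof}

\section{Main result}
\label{sec:main}

A controller that could measure the body and place the foot at will would implement a law $y=\kappa(t,z)\ge0$.
The body would then obey
\begin{equation}\label{eq:closed}
\dot\zeta=f(\zeta)+g(\zeta)\,\kappa(t,\zeta).
\end{equation}
Let $\zeta(t,z_0)$ denote the solution with $\zeta(0,z_0)=z_0$.
Our main result is that the measurement can be dispensed with.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:sys}, let $\kappa:[0,T]\times\R^m\to[0,\infty)$ be smooth, let $\C\subset\X$ be compact, and suppose $\zeta(\cdot,z_0)$ exists on $[0,T]$ for every $(z_0,y_0,v_0)\in\C$.
Suppose that either
\begin{enumerate}
\item[(a)] $k=0$, and $\kappa(t,z)=\kappa(t,z')$ whenever $z\sim z'$; or
\item[(b)] $k\ge1$, and Assumption~\ref{as:obs} holds.
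\end{enumerate}
Then for every $\eps>0$ there is one maneuver $u$ of duration $T$, regular on $\C$, such that every trajectory from $\C$ satisfies
\begin{equation}\label{eq:track}
|z(t)-\zeta(t,z_0)|<\eps,\qquad
\Big|\int_0^t\big(y(s)-\kappa(s,\zeta(s,z_0))\big)\,ds\Big|<\eps
\end{equation}
for all $t\in[0,T]$.
Moreover,
\begin{equation}\label{eq:end}
\|P_u-P_\kappa\|_k<\eps,\qquad\text{where }P_\kappa(z,y,v)=(\zeta(T,z),1,0).
\end{equation}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:algebra} and Remark~\ref{rem:dense}, $\kappa(t,\cdot)\in\A$ for every $t$.
Propositions~\ref{prop:impact} and~\ref{prop:gate} then give, for every ensemble and every $\tau>0$,
\begin{equation}\label{eq:launch}
(Z,Y,V)\go(Z,1,0)\go\big(Z,\ \tau,\ 2\kappa(t,Z)/\tau\big).
\end{equation}

Let $\tau=T/N$ and $t_j=j\tau$, with $N$ large.
We first describe an ideal motion in which the instantaneous steps are exact.
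Start from the identity ensemble, whose body component we call $Z_0$.
For $j=0,\dots,N-2$, perform~\eqref{eq:launch} with $t=t_j$, fly for time $\tau$, and call the resulting body component $Z_{j+1}$.
Finish with an instantaneous step to $(Z_{N-1},1,0)$.

Each flight has $\eta=\tau$ and $q=2\kappa(t_j,Z_j)\ge0$.
As long as $Z_j(\C)$ lies in a fixed compact neighborhood of the closed-loop trajectories,~\eqref{eq:flight} shows that $y\ge\tau+O(\tau^2)>0$ during the flight, that
\begin{equation}\label{eq:euler}
Z_{j+1}=Z_j+\tau\big[f(Z_j)+g(Z_j)\kappa(t_j,Z_j)\big]+O(\tau^2),
\end{equation}
and that the integral of $y$ over the flight is $\tau\kappa(t_j,Z_j)+O(\tau^2)$.
The remainder in~\eqref{eq:euler} is $\tau^2$ times a smooth function of $(\tau,t_j,Z_j)$.
Hence $Z_j$ and its derivatives up to order $k$ follow Euler's method for~\eqref{eq:closed} and its variational equations, with local error $O(\tau^2)$.
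By the discrete Gr\"onwall inequality, the iterates do stay in the neighborhood for large $N$, and
\begin{equation}\label{eq:eulererror}
\max_j\|Z_j-\zeta(t_j,Z_0)\|_k=O(\tau).
\end{equation}

Now fix $N$ and replace the $N$ instantaneous steps by maneuvers, working backward from the last as in (R1).
We can make their total cost less than $\tau$.
We can also keep every flight airborne and within $\tau^2$ of its ideal counterpart, and bring the final ensemble within $\tau$ of $(Z_{N-1},1,0)$ in $\|\cdot\|_k$.
The concatenated input ends between times $T-\tau$ and $T$.
Extend it by zero to time $T$.
This last flight changes the ensemble by $O(\tau)$, so $\|P_u-P_\kappa\|_k=O(\tau)$ by~\eqref{eq:eulererror}.

It remains to consider intermediate times.
Flight $j$ starts within $\tau$ of $t_j$, and the body moves by $O(\tau)$ during it.
On the compact neighborhood, $|\dot z|$ is at most a constant times $1+y$.
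The maneuvers between flights therefore contribute $O(\tau)$ in total to the displacement of the body and to $\int y\,dt$.
Together with~\eqref{eq:eulererror} and a Riemann sum for $\int\kappa\,dt$, this shows that both errors in~\eqref{eq:track} are $O(\tau)$.
The constants do not depend on $N$, so we may take $N$ large.
\end{proof}

Since~\eqref{eq:end} controls derivatives, contraction of the closed loop passes to the open loop, where it persists for all time.

\begin{corollary}[open-loop entrainment]\label{cor:main}
Under Assumptions~\ref{as:sys} and~\ref{as:obs}, let $\kappa\ge0$ be smooth and $T$-periodic in $t$.
Suppose~\eqref{eq:closed} has a $T$-periodic solution $\zeta^*$ whose Floquet multipliers have modulus less than $e^{cT}$, where $c<0$.
Let $\C\subset\X$ be a compact set whose body states all lie in the basin of $\zeta^*$ at time $0$.
Then for every $\eps>0$ there is a smooth $T$-periodic input under which~\eqref{eq:sys} has an exponentially stable $T$-periodic trajectory $x^*=(z^*,y^*,v^*)$ with $\sup_t|z^*(t)-\zeta^*(t)|<\eps$.
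Every trajectory $x$ from $\C$ is regular in each period and, for a constant $\Gamma$, satisfies
\[
|x(jT)-x^*(0)|\le\Gamma e^{cjT},\qquad |z(t)-z^*(t)|+|y(t)-y^*(t)|\le\Gamma e^{ct}
\]
for all integers $j\ge0$ and all $t\ge0$.
\end{corollary}

\begin{proof}
The point $(\zeta^*(0),1,0)$ is fixed by $P_\kappa$, and the spectral radius of $DP_\kappa$ there is less than $e^{cT}$.
Choose a norm and a closed ball $\B\subset\X$ about this point on which $\|DP_\kappa\|<e^{cT}$.
By compactness, $P_\kappa^n(\C)$ lies in the interior of $\B$ for some $n$.
Apply Theorem~\ref{thm:main} with $k=1$ on a compact neighborhood of $\B\cup\bigcup_{j\le n}P_\kappa^j(\C)$, and repeat the maneuver periodically.
If the accuracy is high enough, then $P_u^n(\C)\subset\B$, and $P_u$ maps $\B$ into itself with Lipschitz constant at most $e^{cT}$.
Its fixed point tends to the center of $\B$ as the accuracy improves.
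The statements at intermediate times follow from~\eqref{eq:track} and Proposition~\ref{prop:regular}.
\end{proof}

\begin{rem}[summary of main result]
The input in Theorem~\ref{thm:main} depends on the model, the feedback law, the set $\C$, and the accuracy.
It does not depend on the initial state.
The body follows the closed loop uniformly in time, whereas the foot follows $\kappa$ only on average.
Under Assumption~\ref{as:obs}.1, case (a) applies to every $\kappa$.
\end{rem}

\section{Applications}
\label{sec:appl}

We first use Corollary~\ref{cor:main} to stabilize an unstable nonlinear body.
We then turn to the linear networks of~\cite{BLC}, where we can also remove the requirement that the input act on the foot.

\subsection{Swinging up and balancing a pendulum}

Consider a frictionless pendulum at angle $\theta$ from upright, whose axle is tied to the foot by a linear spring.
In dimensionless form,
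\[
\ddot\theta=\gamma\sin\theta-(\theta+\ell-y),\qquad \ddot y=(\theta+\ell-y)+u(t),
\]
where $\gamma>1$ and the offset of the spring satisfies $\ell\ge\gamma+1$.
If the foot is held at $y=\ell$, the upright position is a saddle.
No prescribed motion $y(t)$ can create an attracting orbit, because the resulting flow of $(\theta,\dot\theta)$ preserves area.

Here $h=\theta+\ell$ and $L_fh=\dot\theta$, so Assumption~\ref{as:obs} holds.
The feedback law $\kappa=\ell-\gamma\sin\theta-\tanh\dot\theta$ is nonnegative and yields $\ddot\theta=-\theta-\tanh\dot\theta$.
By LaSalle's principle applied to $\theta^2+\dot\theta^2$, the origin is globally asymptotically stable.
Its eigenvalues have real part $-1/2$.
Corollary~\ref{cor:main} therefore applies for every $\rho\in[0,1)$, every period, every rate $c\in(-1/2,0)$, and every compact $\C\subset\X$.
A single periodic force on the foot brings the pendulum from all of $\C$ to an arbitrarily small oscillation about upright.

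\subsection{Linear spring-damper networks}
\label{sec:linear}

Consider a linear system with input $w$ and one constraint,
\begin{equation}\label{eq:lin}
\dot x=Ax+Bw(t),\qquad y=ax\ge0,\qquad x^+=x^--(1+\rho)(aAx^-)\,b,
\end{equation}
where $ab=0$, $aB=0$, and $aAb=1$.
For the network $M\ddot q+C\dot q+Kq=B_0w$ with constraint $a_0q\ge0$, normalized by $a_0M^{-1}a_0^\top=1$, take $x=(q,\dot q)$, $ax=a_0q$, and $b=(0,M^{-1}a_0^\top)$.
The lengths of viscoelastic dampers may be appended to $x$.

Let $m=\dim x-2$, and let $z$ be the image of $x$ under a linear map onto $\R^m$ whose kernel is spanned by $b$ and $Ab$.
Then $(z,y,v)=(z,ax,aAx)$ are coordinates in which $b=(0,0,1)$ and the $z$-component of $Ab$ vanishes.
If $Bw$ is replaced by $bu$, we therefore obtain~\eqref{eq:sys} with
\[
f(z)=Fz,\qquad g(z)=G,\qquad h(z)=Hz
\]
for constant matrices $F,G,H$.

\begin{assum}[static response]\label{as:lin}
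The matrices $A$ and $F$ are invertible, and $aA^{-1}B\ne0$.
\end{assum}

\begin{rem}[positive-definite stiffness]
A null vector of $A$ or $F$ is an equilibrium of the network with the constraint ignored or held closed, respectively.
If the stiffness matrix, including any series springs, is positive definite, both equilibria are zero.
Assumption~\ref{as:lin} then says only that some constant input displaces the contact point.
\end{rem}

\begin{thm}\label{thm:linear}
Let $0\le\rho<1$ and let~\eqref{eq:lin} satisfy Assumption~\ref{as:lin}.
For every sufficiently small $T>0$, the following hold.
\begin{enumerate}
\item[(a)] For every $\Lambda$, some smooth $T$-periodic input produces a regular $T$-periodic trajectory with a Floquet multiplier of modulus greater than $\Lambda$.
\item[(b)] Suppose $m\ge1$, $(F,G)$ is controllable, and $(F,H)$ is observable.
Let $\varphi:\R^m\to\R$ be smooth, and let $R$, $k$, and $\eps>0$ be given.
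Then there are a smooth $T$-periodic input and affine coordinates for $z$ in which the period map is within $\eps$ of
\begin{equation}\label{eq:recursion}
(z_1,\dots,z_m,y,v)\mapsto(z_2,\dots,z_m,\varphi(z),1,0)
\end{equation}
in $\|\cdot\|_k$ on $\{|z|\le R\}\times[\frac12,2]\times[-1,1]$.
All trajectories from this set are regular over one period.
\end{enumerate}
\end{thm}

\begin{proof}
We first reduce to an input along $b$.
Choose a column $B_1$ of $B$ with $aA^{-1}B_1\ne0$.
The rational function $W_1(s)=a(sI-A)^{-1}B_1$ is finite and nonzero at $0$.
For small $T$, none of the points $s_j=2\pi ij/T$, $j\in\mathbb Z$, is a zero of $W_1$ or an eigenvalue of $A$.
Given a smooth $T$-periodic $u$, define a scalar input $w_1$ by the Fourier coefficients
\[
\widehat w_1(j)=\widehat u(j)\,a(s_jI-A)^{-1}b\,/\,W_1(s_j).
\]
The multiplier grows at most polynomially, so $w_1$ is smooth and real.
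The periodic solution of $\dot d=Ad+B_1w_1-bu$ satisfies $ad\equiv0$ and, by differentiation, $aAd\equiv0$.
Adding $d(t)$ thus carries trajectories forced by $bu$ to trajectories forced by $B_1w_1$, with the same heights and impacts.
The two period maps differ by a translation of the coordinate $z$.
We may therefore work with~\eqref{eq:sys}.

Write the body state and height after a flight of duration $T$ from $(z,y,v)$ as
\[
Ez+E_yy+E_vv\qquad\text{and}\qquad Sz+S_yy+S_vv .
\]
Taylor expansion in $T$ gives
\begin{gather*}
E=I+TF+O(T^2),\qquad E_y=TG+O(T^2),\qquad E_v=\tfrac12T^2G+O(T^3),\\
S=O(T^2),\qquad S_v=T+O(T^2).
\end{gather*}
Since $F$ is invertible, $z^*=(I-E)^{-1}E_y$ stays bounded as $T\to0$.
For small $T$, the flight from $x^*=(z^*,1,0)$ is thus airborne, and it returns the body to $z^*$.
Let $y^*$ be its final height.

Below we describe ideal period maps made of instantaneous steps and one flight of duration $T$.
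Each is a limit in $\|\cdot\|_k$ of true period maps.
Indeed, shorten the flight to $\tau<T$, implement the instantaneous steps accurately in total time less than $T-\tau$, extend the input by zero, and let $\tau\to T$.

(a) On a small ball about $x^*$, fly for time $T$ and then apply Proposition~\ref{prop:impact} with $\eta=1$ and $\psi(y)=-\gamma(y-y^*)$, where $\gamma>0$.
This map fixes $x^*$.
The eigenvalues of its derivative are $0$ and those of
\[
\Pi=\begin{bmatrix}E&E_v\\-\gamma S&-\gamma S_v\end{bmatrix}.
\]
We have
\[
\det(I-\Pi)=\det(I-E)\,\big(1+\gamma[S_v+S(I-E)^{-1}E_v]\big).
\]
The square bracket is $T+O(T^2)>0$, so $1$ is not an eigenvalue.
Also $\operatorname{tr}\Pi\to-\infty$ as $\gamma\to\infty$, so the spectral radius exceeds $\Lambda$ for large $\gamma$.
The fixed point and this inequality persist under small $C^1$ perturbations.
When $m=0$ the same argument applies with $\Pi=-\gamma S_v$.

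(b) Observability of $(F,H)$ implies Assumption~\ref{as:obs}, so $\A$ contains every smooth function.
The pair $((E-I)/T,\,2E_v/T^2)$ tends to $(F,G)$, so $(E,E_v)$ is controllable for small $T$.
In controller canonical coordinates,
\[
Ez+E_vv=(z_2,\dots,z_m,\lambda(z)+v)
\]
for a linear function $\lambda$.
Take $\eta$ large and measure $z$ from $\eta z^*$.
Move instantaneously to height $\eta$ and velocity $\varphi(z)-\lambda(z)$, fly for time $T$, and return instantaneously to height $1$ and velocity $0$.
The flight is $\eta$ times the flight from $x^*$, plus a motion that is bounded independently of $\eta$ for $|z|\le R$.
It is therefore airborne, and the resulting map is~\eqref{eq:recursion}.
\end{proof}

\begin{corollary}[subharmonics and chaos]\label{cor:chaos}
Under the hypotheses of Theorem~\ref{thm:linear}(b), for every $N$ there is a smooth $T$-periodic input of arbitrarily small amplitude under which~\eqref{eq:lin} has exponentially stable orbits of least periods $T,2T,\dots,NT$, and the period map has topological entropy at least $\log N$ on a compact forward-invariant set.
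\end{corollary}

\begin{proof}
Take $\varphi(z)=\Phi(z_m)$, where $\Phi:\R\to[-2,2]$ is smooth and has two properties.
First, it has cycles of periods $1,\dots,N$ in $(-2,-1)$ and is constant near each of their points.
Second, it takes both values $-1$ and $2$ on each of $N$ disjoint closed intervals $I_i\subset[0,1]$.
Apply Theorem~\ref{thm:linear}(b) with $k=1$, large $R$, and small $\eps$.

The cycles give periodic orbits of~\eqref{eq:recursion} whose multipliers all vanish, and these persist as stable orbits.
The box
\[
|z_i|\le2+(m+1-i)\eps,\qquad |y-1|\le\eps,\qquad |v|\le\eps
\]
is forward invariant.
If $z_m$ covers $[0,1]$ along a path in this box, then for each $i$ there is a subpath on which $z_m$ has range $I_i$.
Along the image of that subpath, $z_m$ again covers $[0,1]$.
By induction, every finite sequence of the intervals is visited by some orbit, which gives the entropy bound.
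Finally,~\eqref{eq:lin} is invariant under multiplying $x$ and $w$ by the same positive number, so the input can be scaled down.
\end{proof}

We now compare these results with~\cite[Sec.~V-B]{BLC}.
The examples in Sections~V-B1, V-B2, and V-B4 of that paper have one constraint and satisfy Assumption~\ref{as:lin}.
Theorem~\ref{thm:linear}(a) gives each of them a Lyapunov-unstable periodic orbit, whatever the damping.
If the period map were non-expansive in a distance whose small balls form a neighborhood basis at the fixed point, that point would be stable.
The intrinsic distance of~\cite{BLC} has this property at airborne states.
Thus the non-expansiveness asserted in Sections~V-B1 and V-B4, and for the general class in Section~V-B6, fails for some smooth periodic inputs.

This does not contradict the contraction theorem of~\cite{BLC}.
The touchdown matrices evaluated there describe a foot that stays on the stop.
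If the net force points away from the stop, touchdown and liftoff coincide, and the saltation matrix of the combined event is~\eqref{eq:salt} with $\rho=0$.
Its norm is not bounded independently of the input.

The two-mass examples also satisfy the hypotheses of Theorem~\ref{thm:linear}(b), for all positive parameter values.
If a body of mass $\mu$ is attached by a link of dynamic stiffness $n(s)/d(s)$, the transfer function from foot height to link force is
\[
-\frac{\mu s^2n(s)}{\mu s^2d(s)+n(s)} .
\]
A parallel spring-damper has $n=k_1+\nu s$ and $d=1$.
The viscoelastic link has $d=k_2+\nu s$ and $n=k_1d+k_2\nu s$.
In both cases $n(0)\ne0$ and $n,d$ are coprime, so no cancellation occurs.
The denominator has degree $m=2$ or $m=3$, respectively, and hence $(F,G,H)$ is a minimal realization.

\section{Necessity}
\label{sec:necessity}

We now show that, for analytic systems and time-invariant feedback, condition (a) of Theorem~\ref{thm:main} identifies exactly the laws that can be emulated.

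\begin{thm}\label{thm:necessity}
Under Assumption~\ref{as:sys}, suppose $f,g,h$ are real analytic, and let $\kappa:\R^m\to[0,\infty)$ be smooth.
The conclusion of Theorem~\ref{thm:main} with $k=0$ holds for all admissible $\C$, $T$, and $\eps$ if and only if $\kappa(z)=\kappa(z')$ whenever $z\sim z'$.
In particular, it holds for every such $\kappa$ if and only if Assumption~\ref{as:obs}.1 holds.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}.
For necessity, let $z_0\sim z_0'$, and let $z(t),z'(t)$ solve $\dot z=f(z)+g(z)y(t)$ from these points with the same function $y$.
If $y$ is constant and $\varphi\in\Obs$, then $\varphi(z(t))-\varphi(z'(t))$ is analytic in $t$ and all its derivatives vanish at $0$.
Thus $z(t)\sim z'(t)$ while both solutions exist.
This extends to piecewise-constant $y$ by induction, and to continuous $y$ by uniform approximation.

Take $\C=\{(z_0,1,0),(z_0',1,0)\}$ and a small $T$.
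Let $u$ be regular on $\C$, and let $(z,y,v)$ be the trajectory from the first point.
With $z'$ driven by this $y$, we have $h(z'(t))=h(z(t))$, so $(z',y,v)$ also solves~\eqref{eq:sys}.
By uniqueness it is the trajectory from the second point, and so it exists on all of $[0,T]$.
The two feet therefore move identically, and~\eqref{eq:track} gives
\[
\Big|\int_0^T\big(\kappa(\zeta(t,z_0))-\kappa(\zeta(t,z_0'))\big)\,dt\Big|<2\eps .
\]
Let $\eps\to0$, divide by $T$, and let $T\to0$ to obtain $\kappa(z_0)=\kappa(z_0')$.
\end{proof}

\begin{rem}[summary of necessity result]
For analytic systems, the laws $\kappa(z)$ that open-loop forcing can emulate are those that depend only on what an ideal force sensor in the link could determine.
\end{rem}

\section{Discussion}
\label{sec:disc}

\subsection{Size of the inputs}

Theorem~\ref{thm:main} is an existence result obtained from nested limits.
It gives no bound on force or bandwidth, and no useful margin against model error.
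The small amplitude in Corollary~\ref{cor:chaos} comes from scaling, which shrinks the invariant sets along with the input.
We have not determined which feedback laws can be emulated on a fixed set under a fixed force limit.

\subsection{Assumption~\ref{as:sys}}

The restriction $\rho<1$ cannot be dropped from Theorem~\ref{thm:main}.
For $\rho=1$, the matrix~\eqref{eq:salt} has determinant one.
A linear system then has $\det DP_u=e^{T\operatorname{tr}A}$ for every input, and~\eqref{eq:end} fails for $k\ge1$ and small $\eps$.

For nonlinear bodies we also rely on the form of~\eqref{eq:flow}: the body is affine in the height of the foot, and the input acts on the foot alone.
A nonlinear robot whose actuator pushes between body and foot is not covered.
Theorem~\ref{thm:linear} allows other actuator locations in the linear case.

\subsection{Several constraints}

The networks in~\cite[Sec.~V-B]{BLC} may have several mutually orthogonal constraints.
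Suppose each constraint normal is actuated.
Along any compact family of motions, large constant forces hold all but one of the constraints closed, and by orthogonality the impacts at the remaining one do not disturb them.
Theorem~\ref{thm:linear} applies to the reduced network.
We have not treated bodies that are observable only from several feet jointly.

\subsection{Vibrational and ensemble control}

Zero-mean oscillation of the coefficients can stabilize a linear system only if its trace is negative~\cite{Meerkov}.
Theorem~\ref{thm:linear}(b) with $\varphi=0$ gives a stable orbit without that restriction, because impacts remove phase volume.
In smooth ensemble control, the ability to move different trajectories differently comes from Lie brackets of nonlinear vector fields~\cite{AS}.
In~\eqref{eq:lin}, the input has no effect on the difference between two airborne trajectories, so this ability is due entirely to the stop.

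\section{Conclusion}

For systems of the form~\eqref{eq:sys} with $\rho<1$ and an observable body, open-loop forcing emulates every smooth nonnegative feedback law on compact sets and finite horizons.
Observability is necessary in the analytic case, and the rank condition turns exponential stabilization by periodic feedback into exponential entrainment.
For linear networks satisfying Assumption~\ref{as:lin}, no amount of damping secures contraction for all inputs.
When their bodies are controllable and observable, the choice of periodic input can produce entrainment, coexisting subharmonics, or chaos.

\end{document}
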